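# Bandit Learning in Matching Markets with Random Serial Dictatorship: A Fourth-Root Law for Multi-Level Blocking

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matching market with serial dictatorship, an exploring player can displace a second player, who displaces a third, and so on. Wang and Li (2025) show that this multi-level blocking costs each of the $N$ players $O(N\log T/\Delta^2)$ regret, where $T$ is the horizon and $\Delta$ is the minimum reward gap. The whole market therefore pays $O(N^2\log T/\Delta^2)$. We ask what it pays when the priority order is drawn by lottery and the preferences remain arbitrary.

We prove that removing one arm from random serial dictatorship lowers expected welfare by $\tilde\Theta(N^{1/4})$ in the worst case. We then show that, for self-interested learners, the optimal worst-case coefficient of $\log T$ in the total regret is $\tilde\Theta(N^{5/4}/\Delta^2)$ under a lottery, against $\Theta(N^2/\Delta^2)$ for a fixed order. Here $\tilde\Theta$ hides powers of $\log N$.

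## 1 Introduction

Two-sided matching markets model school admission, housing and hiring (Gale and Shapley, 1962). When one side (the players) must learn its preferences over the other side (the arms), the market becomes a multi-player bandit problem (Das and Kamenica, 2005; Liu et al., 2020). Its best understood case is serial dictatorship, in which all arms rank the players in the same way.

For this case, Sankararaman et al. (2021) prove that a player can be forced to suffer $\Omega(N\log T/\Delta^2)$ regret. Wang and Li (2025) match the bound with multi-level successive selection, where each player runs a bandit algorithm on the arms left by the players above her. Their analysis rests on the observation that one exploration starts one chain of displacements, which reaches a given player at most once.

That observation does not say how much a chain costs the market. A chain can hurt almost every player, but only if its members are ranked in the order in which it visits them. In school choice and housing, the ranking is often a lottery. **How much does a blocking chain cost under a lottery?** The obvious long chain collapses to constant length, so one might expect a constant or logarithmic answer. The answer is a fourth root.

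### 1.1 Our Contributions

Let $\Lambda(n)$ be the largest expected welfare loss caused by removing one arm from random serial dictatorship with $n$ players and utilities in $[0,1]$. Our main result is

$$\Omega\big((n/\log n)^{1/4}\big)\le \Lambda(n)\le O\big(n^{1/4}\sqrt{\log n}\big).$$

We apply it to *self-interested* algorithms, in which each player has an ordinary $\log T/\Delta$ guarantee against the best arm left to her. Multi-level successive selection with UCB (ML-UCB) is of this kind. Under a lottery, a new subroutine brings the coefficient of $\log T$ in the total regret down to $\tilde O(N^{5/4}/\Delta^2)$, and no self-interested algorithm has a smaller exponent. We also show that ML-UCB itself has total regret $O(N^{3/2}\log T/\Delta^2)$ under a lottery, at every horizon.

## 2 Related Work

Most work on bandit learning in matching markets bounds the regret of one player for given priorities (Liu et al., 2020; Sankararaman et al., 2021; Kong and Li, 2023; Kong et al., 2024). The closest work is Wang and Li (2025). We use their framework and their device of summing $1/(r\Delta)^2$ over the ranks $r$. Table 1 compares the total regret bounds.

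Xu et al. (2026) fix the order and characterize the attainable vectors of regret coefficients when the players have distinct favorite arms. Their platform may make one player pay to protect another, so its policies need not be self-interested.

**Table 1.** Coefficient of $\log T$ in the total regret, with $K$ arms and means in $[0,1]$. Earlier bounds are summed over players. The lower bounds are for self-interested algorithms.

| Work | Priority order | Bound |
|---|---|---|
| Sankararaman et al. (2021) | any | $O(N^2K/\Delta^2)$ |
| Kong and Li (2023) | any | $O(NK/\Delta^2)$ |
| Wang and Li (2025) | any | $O(N^2/\Delta^2)$ |
| **Theorem 3** | worst case | $\Omega(N^2/\Delta^2)$ |
| **Theorem 2** | lottery | $O(N^{5/4}(\log N)^{1/2}/\Delta^2)$ |
| **Theorem 3** | lottery | $\Omega(N^{5/4}(\log N)^{-1/4}/\Delta^2)$ |

Random serial dictatorship is a classical mechanism (Abdulkadiroğlu and Sönmez, 1998). Its welfare is usually compared with the optimal welfare (Bhalgat et al., 2011; Filos-Ratsikas et al., 2014). The coupling in our Lemma 1 is folklore, and related couplings appear in Vijaykumar (2021) and Connor et al. (2026). We know of no earlier sublinear upper bound or polynomial lower bound on $\Lambda(n)$.

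Random orders are also known to stabilize greedy graph algorithms (Censor-Hillel et al., 2016; Varma and Yoshida, 2023). Those results count changed outputs, and for matching they shuffle the edges. Here only the players are shuffled. If they share one ranking, removing the top arm changes every assignment, so counting changes cannot bound $\Lambda(n)$ below $n$.

## 3 Preliminaries

There are $N\ge2$ players and $K\ge N$ arms. Rewards are independent and 1-subgaussian, with means in $[0,1]$. Each player's means are distinct, and $\Delta$ is the smallest difference between two means of one player. Hence $K\le 2/\Delta$.

All arms share one priority order. We write $p_j$ for the player in position $j$, $\mu_{j,a}$ for her mean on arm $a$, and $\bar A_j(t)$ for her matched arm in round $t$. An unmatched player receives $0$. Let $\mathcal P_j(t)$ be the set of arms not matched to $p_1,\dots,p_{j-1}$ in round $t$.

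In the unique stable matching $m^*$, each $p_j$ holds her best arm in the set $\mathcal P_j^*$ left by $p_1,\dots,p_{j-1}$. Her *stable regret* and *individual regret* are

$$R_j(T)=\mathbb E\sum_{t\le T}\big(\mu_{j,m^*(j)}-\mu_{j,\bar A_j(t)}\big),\qquad R_j^{\rm ind}(T)=\mathbb E\sum_{t\le T}\Big(\max_{a\in\mathcal P_j(t)}\mu_{j,a}-\mu_{j,\bar A_j(t)}\Big).$$

The second is the sleeping-bandit regret of Kleinberg et al. (2010). A player makes a *mistake* if she is not matched to her best arm in $\mathcal P_j(t)$.

The total regret is $R(T)=\sum_jR_j(T)$. We write $\bar R(T)$ for its average over a uniformly random priority order, drawn once after the means are fixed. An algorithm is *self-interested* if there is $C_0=C_0(N,K)$ such that, for every market, order and position,
$$\limsup_{T\to\infty}R_j^{\rm ind}(T)/\log T\le C_0/\Delta .$$

A *one-shot instance* consists of at most $n$ players, a set $S$ with more arms than players, and an arm $x\in S$. Each player has a strict ranking of $S$ and values in $[0,1]$ that weakly decrease along it. Let $\mathrm{SW}(S)$ be the total value obtained when the players, in uniformly random order, each take their favorite remaining arm. Define
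$$\Lambda(n)=\sup\ \mathbb E\big[\mathrm{SW}(S)-\mathrm{SW}(S\setminus\{x\})\big],$$
where the supremum is over all one-shot instances.

**Example (the chain).** Player $i\le n$ values $a_i$ at $1$ and every other arm at $0$. She ranks $a_{i+1}$ second and, if $i<n$, ranks $a_{n+1}$ third. In the order $1,\dots,n$, removing $a_1$ costs $n$. Under a lottery, player $i$ is displaced only if players $1,\dots,i$ appear in increasing order. The expected cost is then $\sum_{i\le n}1/i!<2$.

## 4 Algorithm

We use the round-by-round form of multi-level successive selection. The players choose in priority order, and $p_j$ is told $\mathcal P_j(t)$. In ML-UCB she maximizes $\hat\mu_{j,a}+2\sqrt{2\log T/n_{j,a}}$ over this set, where $n_{j,a}$ is her number of samples of $a$ and $\hat\mu_{j,a}$ is their average.

A displaced player faces an unusual set of arms, and every mistake she makes there redirects a chain. Such rounds are rare, so she can afford a lower confidence level in them. Algorithm 1 achieves this without knowing $\mathcal P_j^*$, by replacing the horizon with a local clock. The clock is in the spirit of the leader counts of Combes and Proutiere (2014).

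> **Algorithm 1: Local-Clock UCB Subroutine (player $p_j$, round $t$)**
>
> 1. Set $\kappa=t-\max_{\mathcal P\ne\mathcal P_j(t)}\#\{t'<t:\mathcal P_j(t')=\mathcal P\}$.
> 2. Select $a\in\mathcal P_j(t)$ maximizing $\hat\mu_{j,a}+\mathrm{rad}(\kappa,n_{j,a})$, where $\mathrm{rad}(\kappa,n)=\sqrt{4\log(2K\kappa n)/n}$.

In both subroutines, unsampled arms have index $+\infty$ and ties are broken by arm label.

## 5 Theoretical Analysis

All hidden constants in the following statements are absolute.

**Theorem 1.** *We have $\Lambda(n)=O(n^{1/4}\sqrt{\log n})$ and $\Lambda(n)=\Omega((n/\log n)^{1/4})$.*

**Theorem 2.** *Algorithm 1 is self-interested. For $T\ge16$, it satisfies $R_j(T)=O(N\log T/\Delta^2)$ for every order and every $j$, and*
$$\bar R(T)=O\left(N^{5/4}\sqrt{\log N}\cdot\frac{\log T+N\log(\Delta^{-1}\log T)}{\Delta^2}\right).$$

**Theorem 3.** *Fix a large $N$ and a self-interested algorithm, possibly centralized. For all sufficiently small $\Delta$, there is a market with unit-variance Gaussian rewards, gap $\Delta$ and $K\le2N$ in which*
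$$\liminf_{T\to\infty}\frac{\bar R(T)}{\log T}=\Omega\left(\frac{N^{5/4}}{(\log N)^{1/4}\Delta^2}\right).$$
*There is also such a market and a fixed order with $\liminf_T R(T)/\log T=\Omega(N^2/\Delta^2)$.*

**Theorem 4.** *For every $T\ge2$, both ML-UCB and Algorithm 1 satisfy $\bar R(T)=O(N^{3/2}\log T/\Delta^2)$.*

The main difficulty is the upper bound in Theorem 1. We reveal which arms are taken but hide who takes them. The position of the chain then has a posterior distribution, which spreads irreversibly as players with different histories come to want the same arm. A player can lose at most one unit of value, so a costly chain must keep reaching new players. A convex potential measures how much spreading this forces.

Theorem 4 is proved in Appendix A.

### 5.1 Proof of Theorem 1: Upper Bound

Fix an instance with $n$ players and put $L=\log(n+1)$. In the run on $S$, let player $I_s$ take arm $Y_s$ at step $s$. After step $s$, let $S_s$ be the remaining arms and $W_s$ the waiting players. Let $\mathrm{top}_s(i)$ be player $i$'s favorite arm in $S_s$, and let $v_s(i)$ be her value for it. Put
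$$\ell_s(i)=v_{s-1}(i)-v_s(i)\ge0,\qquad k_s=|W_{s-1}|=n-s+1 .$$

**Lemma 1.** *After step $s$, the run on $S\setminus\{x\}$ with the same order has $S_s\setminus\{X_s\}$ left. Here $X_0=x$, and $X_s=\mathrm{top}_s(I_s)$ if $Y_s=X_{s-1}$, while $X_s=X_{s-1}$ otherwise. Player $I_s$ loses $\mathbb 1\{Y_s=X_{s-1}\}\ell_s(I_s)$. In particular, removing an arm helps nobody.*

*Proof.* Use induction on $s$. If $Y_s\ne X_{s-1}$, then $I_s$ takes $Y_s$ in both runs. Otherwise she faces exactly $S_s$ in the second run and takes $\mathrm{top}_s(I_s)$. ∎

Let $H_s=(Y_1,\dots,Y_s)$, and define
$$q_s(i)=\mathbb P(i\in W_s\mid H_s),\qquad q_s[y]=\sum_{i:\,\mathrm{top}_s(i)=y}q_s(i),$$
$$\rho_s(y)=\mathbb P(X_s=y\mid H_s),\qquad r_s(i)=\mathbb P(I_s=i,\ X_{s-1}=Y_s\mid H_s).$$
Since $H_s$ determines $\ell_s$, the expected loss at step $s$ is $\mathbb E\sum_ir_s(i)\ell_s(i)$.

We write $\mathrm{MI}$ for mutual information and $\mathrm{Hel}(\alpha,\beta)=\sum_c(\sqrt{\alpha_c}-\sqrt{\beta_c})^2$. For probability vectors, $\mathrm{Hel}(\alpha,\beta)\le\mathrm{KL}(\alpha\|\beta)$. Adding one nonnegative vector to both arguments does not increase $\mathrm{Hel}$.

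Because players are drawn without replacement, the next player carries information about the chain. We control this with three known facts. A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane.

- **(F1)** The derivative of a stable polynomial in a nonnegative direction is stable or zero (Choe et al., 2004).

Let $\nu$ be the law of a random $k$-subset $W$ whose generating polynomial $\sum_W\nu(W)\prod_{i\in W}z_i$ is stable.

- **(F2)** For $i\ne i'$, we have $\nu(i,i'\in W)\le\nu(i\in W)\,\nu(i'\in W)$ (Brändén, 2007).
- **(F3)** For every law $\nu'$ on $k$-subsets, $\mathrm{KL}(\nu'_1\|\nu_1)\le\mathrm{KL}(\nu'\|\nu)/k$, where $\nu_1$ denotes the law of a uniform element of $W\sim\nu$. Indeed, the polynomial is log-concave on the positive orthant (Brändén and Huh, 2020), so Theorem 4 of Anari et al. (2021) applies with $\alpha=1$.

**Lemma 2.** *Let $e_s(i)=q_{s-1}(i)-q_s(i)$ and $\iota_s=\mathrm{MI}(X_{s-1};I_s\mid H_{s-1})$.*

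*(a) We have $e_s(i)\ge0$, $\sum_ie_s(i)=1$ and $\mathbb E[e_s(i)\mid H_{s-1}]=q_{s-1}(i)/k_s$.*

*(b) We have $\iota_s\le L/k_s$.*

*(c) For every function $f$ with values in $[0,1]$,*
$$\mathbb Ef(H_{s-1},X_{s-1},I_s)\le2\,\mathbb E\sum_{y,i}\rho_{s-1}(y)\frac{q_{s-1}(i)}{k_s}f(H_{s-1},y,i)+2\iota_s .$$

*Proof.* Fix a history $(y_1,y_2,\dots)$. Let $\mathcal C_u$ be the set of players whose favorite in $S\setminus\{y_1,\dots,y_{u-1}\}$ is $y_u$. The first $s-1$ steps follow this history exactly when $I_u\in\mathcal C_u$ for all $u<s$. So the generating polynomial of $W_{s-1}$ given $H_{s-1}$ is proportional to
$$\prod_{u<s}\Big(\sum_{i\in\mathcal C_u}\partial_{z_i}\Big)\,z_1z_2\cdots z_n ,$$
which is stable by (F1).

Given the first $s-1$ players, $I_s$ is uniform on $W_{s-1}$. By (F2),
$$q_s(i)=\frac{\sum_{i'\in\mathcal C_s\setminus\{i\}}\mathbb P(i,i'\in W_{s-1}\mid H_{s-1})}{\sum_{i'\in\mathcal C_s}q_{s-1}(i')}\le q_{s-1}(i).$$
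The other two claims in (a) hold because one uniformly chosen player stops waiting.

For (b), apply (F3) to the laws of $W_{s-1}$ given $(H_{s-1},X_{s-1})$ and given $H_{s-1}$. Averaging gives $\iota_s\le\mathrm{MI}(X_{s-1};W_{s-1}\mid H_{s-1})/k_s$. The arm $X_{s-1}$ is either $x$ or some player's favorite in $S_{s-1}$, so its conditional entropy is at most $L$.

For (c), apply $\alpha\le2\beta+2(\sqrt\alpha-\sqrt\beta)^2$ to the conditional law of $(X_{s-1},I_s)$ and the product of its marginals. Then use $\mathrm{Hel}\le\mathrm{KL}$. ∎

In particular, for every $z>0$,
$$\mathbb P\big(X_{s-1}=Y_s,\ q_{s-1}[Y_s]\le z\big)\le 2z/k_s+2\iota_s. \tag{1}$$

**The potential.** Fix $\delta\in(0,1]$. A *configuration* is a finite set of cells. Each cell $c$ has a probability $\rho_c$, a mass $m_c\ge0$ and a value $v_c\in[0,1]$, and $\sum_c\rho_c=1$. Put $h_c=\rho_c+\delta m_cv_c$ and $\chi(z)=2z+\log(1+z)$. For a vector $G$ with entries $G_c\in[0,1]$, define
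$$F(G)=\sum_c\Big(h_cG_c-\tfrac12m_cG_c^2\Big)-\int_0^1\chi\Big(\sum_{c:\,G_c>u}m_c\Big)du,\qquad \Psi=\max_GF(G).$$

The integral is the Lovász extension of a submodular function, so it is convex in $G$ (Lovász, 1983). Such penalties encourage ties among coordinates (Bach, 2011). This effect will let us split a heavy cell by value at no cost.

Since $2\le\chi'\le3$, raising one coordinate $G_c$ by $\varepsilon$ changes $F$ by an amount in
$$\big[(h_c-4m_c)\varepsilon,\ (h_c-2m_c)\varepsilon\big]. \tag{2}$$
Hence $0\le\Psi\le1$. Moreover, some maximizer vanishes on every cell with $\rho_c\le m_c$. We call such a maximizer *normal*.

**Lemma 3.** *The potential has the following properties.*

*(a) Perturbing. If $h$ changes to $h'$ and the masses stay fixed, then for any maximizer $G$ before the change,*
$$\Psi'\le\Psi+\langle G,h'-h\rangle+10\,\mathrm{Hel}(h',h).$$

*(b) Splitting. Let $\omega,\omega'$ be probability vectors. Replacing a cell $(\rho,m,v)$ by pieces $(\rho\omega_i',m\omega_i,v_i)$ with $\sum_i\omega_iv_i=v$ raises $\Psi$ by at most*
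$$20\rho\,\mathrm{Hel}(\omega',\omega)+5\delta^2\rho\,\mathbb 1\{m<8\delta\}.$$

*(c) Losing value. Lowering each $v_c$ by $\ell_c\ge0$ lowers $\Psi$ by at least $\delta\sum_cm_c\ell_c\mathbb 1\{\rho_c\ge4m_c\}$.*

*(d) Shrinking. Suppose each $m_c$ falls by $e_c\ge0$, the probabilities stay fixed and no $h_c$ rises. Then $\Psi$ rises by at most $8\sum_c\rho_ce_c/m_c$, where $0/0=0$.*

*(e) Merging. Merging cells, by adding their $\rho_c$, $m_c$ and $m_cv_c$, does not raise $\Psi$.*

*Proof.* (a) Let $G'$ be a new maximizer. The function $F(G)+\frac12\sum_cm_cG_c^2$ is concave, so $F(G')\le F(G)-\frac12\sum_cm_c(G'_c-G_c)^2$. Therefore
$$\Psi'-\Psi-\langle G,h'-h\rangle\le\sum_c\Big[(G_c'-G_c)(h_c'-h_c)-\tfrac12m_c(G_c'-G_c)^2\Big].$$
Fix $c$ with $\eta=|h_c'-h_c|>0$. If $\min(h_c,h'_c)>4m_c$, then (2) gives $G_c=G_c'=1$, and the term vanishes. Otherwise the term is at most $\eta^2/\max(\eta,2m_c)$, and
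$$(\sqrt{h_c}+\sqrt{h_c'})^2\le16m_c+2\eta\le10\max(\eta,2m_c).$$
So the term is at most $10(\sqrt{h_c'}-\sqrt{h_c})^2$.

(b) Consider two auxiliary configurations. In $A$ the pieces are $(\rho\omega_i,m\omega_i,v)$, and in $B$ they are $(\rho\omega_i,m\omega_i,v_i)$. On vectors that are constant across the pieces, both have the same objective as the unsplit configuration. Let $G^*$ be an unsplit maximizer, extended in this way. We claim that $G^*$ maximizes $A$, and that it maximizes $B$ if $\rho\le m$ or $m\ge8\delta$.

If $\rho\le m$, a normal maximizer of $A$ or $B$ vanishes on all the pieces, and the claim follows.

Now let $\rho>m$, and let $G$ be a normal maximizer of $B$. Draw $j\sim\omega$, and let $G^{(j)}$ be $G$ with every piece's coordinate set to $G_j$. In expectation this preserves the quadratic term and the part of the linear term that involves $\rho$. Put $\alpha_u=\omega\{i:G_i>u\}$. The rest of the linear term falls in expectation by
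$$\delta m\int_0^1\sum_i\omega_iv_i\big(\mathbb 1\{G_i>u\}-\alpha_u\big)du\le\delta m\int_0^1\alpha_u(1-\alpha_u)\,du .$$
Let $z_u$ be the mass of the other cells with $G_c>u$. Normality and $\rho>m$ give $z_u+m\le1$. Since $\chi''\le-1/4$ on $[0,1]$,
$$\chi(z_u+\alpha_um)-\alpha_u\chi(z_u+m)-(1-\alpha_u)\chi(z_u)\ge\tfrac18m^2\alpha_u(1-\alpha_u).$$
Thus
$$\mathbb EF(G^{(j)})-F(G)\ge\Big(\frac{m^2}{8}-\delta m\Big)\int_0^1\alpha_u(1-\alpha_u)\,du,$$
which is nonnegative if $m\ge8\delta$. For $A$ the same computation holds without the term $\delta m$. In each case some maximizer is constant across the pieces, which proves the claim.

If $G^*$ maximizes $B$, apply (a) from $B$ to the final configuration. The linear term is zero, and the $\mathrm{Hel}$ term is at most $\rho\,\mathrm{Hel}(\omega',\omega)$.

Otherwise $m<\min(\rho,8\delta)$, and we apply (a) from $A$. The linear term is again zero. Also $\mathrm{Hel}(h^A,h^B)\le\delta^2m^2/(4\rho)\le\delta^2\rho/4$. So the $\mathrm{Hel}$ term is at most $\delta^2\rho/2+2\rho\,\mathrm{Hel}(\omega',\omega)$.

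(c) By (2), some new maximizer equals $1$ wherever $\rho_c\ge4m_c$. Evaluate the old objective at it.

(d) Take a normal maximizer of the new configuration, and set it to zero on the cells with $e_c>m_c/2$. By (2), each such cell costs at most $\rho_c\le2\rho_ce_c/m_c$. Every cell still in the support has $\rho_c>m_c-e_c\ge m_c/2$. Returning to the old objective costs at most $4e_c\le8\rho_ce_c/m_c$ for each of these cells.

(e) Merging only restricts $G$ to be constant on the merged cells. ∎

We now follow the potential along the run. For the rest of this subsection, sums over $s$ range over $1\le s\le\lceil n/2\rceil$. Then $\sum_s1/k_s\le1$ and $\sum_s\iota_s\le L$.

**Lemma 4.** *For all $d\ge1$ and $\delta\in(0,1]$,*
$$\frac\delta d\;\mathbb E\sum_{s,i}q_{s-1}(i)\,\ell_s(i)\,\mathbb 1\Big\{r_s(i)\ge\frac{4q_{s-1}(i)}d\Big\}\le100L+80\delta^3d .$$

*Proof.* The configuration at time $s$ has one cell for each $y\in S_s$, with probability $\rho_s(y)$. Each player $i$ with $\mathrm{top}_s(i)=y$ contributes $q_s(i)/d$ to its mass $m_y$ and $q_s(i)v_s(i)/d$ to $m_yv_y$. We pass from time $s-1$ to time $s$ in five moves.

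*Move 1.* Replace $\rho_{s-1}$ by $\rho'(y)=\mathbb P(X_{s-1}=y\mid H_s)$. Choose the maximizer in Lemma 3(a) as a function of $H_{s-1}$. Since $\mathbb E[\rho'\mid H_{s-1}]=\rho_{s-1}$, the linear term has mean zero. The expected increase of $\Psi$ is at most $10\,\mathrm{MI}(X_{s-1};Y_s\mid H_{s-1})$.

*Move 2.* Split the cell $Y_s$ into one piece for each $i$ with $\mathrm{top}_{s-1}(i)=Y_s$ and $q_{s-1}(i)>0$. Piece $i$ is $(r_s(i),\,q_{s-1}(i)/d,\,v_{s-1}(i))$. In Lemma 3(b), $\omega$ is then the law of $I_s$ given $H_s$, and $\omega'$ is its law given also $X_{s-1}=Y_s$. By (1), the expected increase is at most
$$20\,\mathrm{MI}(X_{s-1};I_s\mid H_s)+5\delta^2(16\delta d/k_s+2\iota_s).$$
By the chain rule, Moves 1 and 2 together cost at most $30\iota_s+80\delta^3d/k_s$.

*Move 3.* Lower the value of each piece $i$ to $v_s(i)$. By Lemma 3(c), the expected fall of $\Psi$ is at least the $s$-th term on the left of the claimed inequality.

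*Move 4.* Replace $q_{s-1}(i)$ by $q_s(i)$ in every player's contributions. By Lemmas 2(a) and 3(d), the expected increase is at most $8\,\mathbb Ef(H_{s-1},X_{s-1},I_s)$. Here $f$ is the fraction of mass lost by the cell $X_{s-1}$ if $X_{s-1}\ne Y_s$, and by the piece $I_s$ otherwise.

To apply Lemma 2(c), fix $H_{s-1}$ and $y$, and draw $I_s$ from $q_{s-1}/k_s$.

- The case $Y_s\ne y$ contributes at most $1/k_s$, because $\mathbb E[e_s(i)\mid H_{s-1}]=q_{s-1}(i)/k_s$ for every $i$.
- The case $Y_s=y$ determines $e_s$ and contributes at most $\sum_ie_s(i)/k_s=1/k_s$.

So Move 4 costs at most $32/k_s+16\iota_s$.

*Move 5.* Merge each piece $i$ into the cell $\mathrm{top}_s(i)$. By Lemma 1, the result is the configuration at time $s$. By Lemma 3(e), $\Psi$ does not rise.

Sum over $s$ and use $0\le\Psi\le1$. The left side of the claim is at most $33+46L+80\delta^3d$, and $33\le54L$. ∎

**Completing the proof.** Let $D\ge1$ be a power of two. Divide the nonzero terms of $\mathbb E\sum_{s,i}r_s(i)\ell_s(i)$ according to the ratio $r_s(i)/q_{s-1}(i)$.

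- Ratios below $4/D$ contribute at most $4n/D$, because $\sum_s\ell_s(i)\le1$.
- For $d=1,2,4,\dots,D$, apply Lemma 4 with $\delta=\min\{1,(L/d)^{1/3}\}$. Ratios in $[4/d,8/d)$ contribute at most $8\cdot180L/\delta=O(L+L^{2/3}d^{1/3})$.
- A ratio of at least $8$ forces $q_{s-1}[Y_s]\le1/8$, because $r_s(i)\le q_{s-1}(i)/q_{s-1}[Y_s]$. By (1), these terms contribute at most $1+2L$.

The first $\lceil n/2\rceil$ players therefore lose $O\big(n/D+L^{2/3}D^{1/3}+L\log(2D)\big)$ in expectation. With $D=\Theta(n^{3/4}L^{-1/2})$, this is $O(n^{1/4}\sqrt L)$.

Given these players, Lemma 1 shows that the others form a new one-shot instance. Hence $\Lambda(n)\le O(n^{1/4}\sqrt L)+\Lambda(\lfloor n/2\rfloor)$, and iterating gives the upper bound. ∎

### 5.2 Proof of Theorem 1: Lower Bound

We build a market in which the chain performs a simple random walk and is charged when it returns to the origin. A walk of about $\sqrt n$ steps fits into the market, and it returns about $n^{1/4}$ times. Since $\Lambda$ is nondecreasing, the next lemma suffices.

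**Lemma 5.** *For all large $n$, there is a one-shot instance with $2n$ players and at most $3n$ arms whose expected loss is $\Omega((n/\log n)^{1/4})$. In no order is $x$ taken by one of the first $n$ players.*

*Proof.* Put $b=\lceil1024\log M\rceil$, where $M$ is the largest integer with $4(2M+1)^2b\le n$. Then $M=\Theta(\sqrt{n/\log n})$.

*Construction.* A *site* is an integer pair $(u,k)$ with $0\le k\le2M$, $|u|\le2M-k$ and $u+k$ even. There are $Z=(2M+1)(M+1)$ sites. Each holds $b$ arms in a fixed order. Let $x$ be an arm at $(0,0)$.

Two routes start at each site $(u,0)$. The right route visits the sites $(u+k,k)$ and the left route visits the sites $(u-k,k)$, for $k=0,1,\dots$. Every site lies on exactly two routes. Each of the $4M+2$ routes defines a *type* of player, who ranks the arms along her route first, in order, and then a supply of filler arms.

For $0\le j\le M$, the type on the right route from $(-2j,0)$ has value $1$ for the arms of her route up to and including the site $(0,2j)$. All other values are $0$.

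*Poisson arrivals.* First let each type arrive forever as an independent rate-one Poisson process, with unlimited fillers. The following analysis applies both with and without $x$. Let $\sigma_j$ be the time at which the last arm valued by the $j$-th of these types is taken. Her arrivals up to $\sigma_j$ receive value $1$, so optional stopping gives expected welfare $\sum_j\mathbb E\sigma_j$.

Each arm is taken at a rate equal to the number of types whose favorite it is. We may therefore give the arms independent $\mathrm{Exp}(1)$ thresholds, and remove an arm when its integrated rate reaches its threshold. Let $\Gamma_z$ be the sum of the thresholds at site $z$. Then $z$ empties when the total time its two types have spent pointing at it equals $\Gamma_z$.

*A linear recursion.* Set $\tau(u,-1)=0$ and
$$\tau(u,k)=\tfrac12\big(\tau(u-1,k-1)+\tau(u+1,k-1)+\Gamma_{(u,k)}\big).$$
This is a noisy averaging scheme of the kind studied by Hammersley (1967). If $\varphi_j$ is the law of simple random walk after $j$ steps, then
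$$\tau(u,k)=\tfrac12\sum_{j=0}^k\sum_w\varphi_j(u-w)\,\Gamma_{(w,k-j)}. \tag{3}$$

Let $\nabla_{(u,k)}=\tau(u+1,k-1)-\tau(u-1,k-1)$, and let $\mathcal G$ be the event that $|\nabla_z|<\Gamma_z$ at every site. We claim that on $\mathcal G$ both types leave each site $z$ at time $\tau(z)$, just as it empties.

By induction on $k$, the two types reach $z=(u,k)$ at the times $t_\pm=\tau(u\pm1,k-1)$. The site empties at the time $t$ with $(t-t_+)^++(t-t_-)^+=\Gamma_z$. Since $\Gamma_z>|t_+-t_-|$, both types arrive before $t$. Hence $t=\tau(z)$, which proves the claim. In particular, $\sigma_j=\tau(0,2j)$ on $\mathcal G$.

*The event $\mathcal G$ is likely.* By (3), $\nabla_z=\sum_{z'}c_{z'}\Gamma_{z'}$ with $\sum_{z'}c_{z'}=0$ and
$$\sum_{z'}c_{z'}^2\le\tfrac12\sum_{j\ge0}\big(\varphi_{2j}(0)-\varphi_{2j}(2)\big)=\sum_{j\ge0}\big(\varphi_{2j}(0)-\varphi_{2j+2}(0)\big)=1 .$$
All the $\Gamma_{z'}$ have mean $b$, except that one has mean $b-1$ when $x$ is absent. So $|\mathbb E\nabla_z|\le1$.

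An $\mathrm{Exp}(1)$ variable $\xi$ satisfies $\log\mathbb Ee^{\theta(\xi-1)}\le\theta^2$ for $|\theta|\le1/2$. Chernoff's bound with $\theta=1/8$ shows that each of $\nabla_z$ and $\Gamma_z$ deviates from its mean by more than $b/4$ with probability at most $2e^{-b/64}$. Thus $\mathbb P(\mathcal G^c)\le4Ze^{-b/64}=O(M^{-14})$.

While some site is nonempty, some type points at a site. So both $\sigma_j$ and $\tau(0,2j)$ lie in $[0,\sum_z\Gamma_z]$. By Cauchy–Schwarz, the expected welfare differs from $\sum_j\mathbb E\tau(0,2j)$ by $O(M\cdot Zb\cdot M^{-7})=o(1)$.

*The loss.* Removing $x$ lowers $\mathbb E\Gamma_{(0,0)}$ by one. By (3) and the bound $\varphi_{2j}(0)\ge1/(2\sqrt j)$ for $j\ge1$, it lowers the expected welfare by
$$\tfrac12\sum_{j=0}^M\varphi_{2j}(0)-o(1)\ge\tfrac12\sqrt M-o(1).$$

*A finite market.* The first $n$ arrivals have independent uniform types, and each type appears at least $2(2M+1)b$ times in expectation. By Chernoff's bound, every type appears at least $(2M+1)b$ times, except with probability $(4M+2)e^{-b/4}$. In that case all sites are empty after $n$ arrivals. Welfare never exceeds $Zb$, so keeping only $n$ players and $n$ fillers changes its expectation by $o(1)$.

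Finally, add $n$ arms of value $1$ that all types rank first, and draw $2n$ players with independent uniform types. The first $n$ take the new arms, and the rest play the market above. Given the multiset of types, the order is uniform. Hence some fixed multiset has expected loss at least $\frac12\sqrt M-o(1)$. ∎

### 5.3 Proof of Theorem 2

We first show that each mistake costs at most one chain.

**Lemma 6.** *Under Algorithm 1, $\bar R(T)\le(1+\Lambda(N))\,\mathbb E[\text{total number of mistakes}]$.*

*Proof.* Draw every player's reward sequences in advance, independently of the lottery, and fix a round $t$. In hybrid $j$, players $p_1,\dots,p_j$ keep their actual arms and each later player takes her best remaining arm. Hybrid $0$ is the stable matching and hybrid $N$ is the actual one.

Hybrids $j-1$ and $j$ agree unless $p_j$ takes an arm $a$ other than her best arm $a^*$ in $\mathcal P=\mathcal P_j(t)$. She then loses at most $1$. By Lemma 1, the later players lose
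$$\mathrm{SW}(\mathcal P\setminus\{a^*\})-\mathrm{SW}(\mathcal P\setminus\{a\})\le\mathrm{SW}(\mathcal P)-\mathrm{SW}(\mathcal P\setminus\{a\}).$$
No player is influenced by those below her. So the rewards and the identities of $p_1,\dots,p_j$ determine $\mathcal P$, $a$ and $a^*$, and they leave the order of the later players uniform. The right side therefore has conditional expectation at most $\Lambda(N)$. Sum over $j$ and $t$. ∎

Now fix the order, and put $\beta(\kappa)=33\log(32K\kappa/\Delta^2)$. Call a round with clock $\kappa$ *bad* for $p_j$ if, for some arm and some $n\ge1$, the average of her first $n$ rewards from it is more than $\mathrm{rad}(\kappa,n)$ from its mean. Her other rounds are *good*.

**Lemma 7.** *Each player has at most $4$ bad rounds in expectation. Fix an arm $a$, a gap $g\ge\Delta$ and $\kappa\ge1$. There are at most $\beta(\kappa)/g^2$ good rounds with clock at most $\kappa$ in which she selects $a$ although an arm better by at least $g$ is available.*

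*Proof.* Count how often she has faced each set of arms by the end of round $t$, and let $n_1(t)\ge n_2(t)$ be the two largest counts. Both $t-n_1(t)$ and $t-n_2(t)$ are nondecreasing. The clock equals the second if the current set has strictly the largest count, and it equals the first otherwise. In both cases the sequence being read has just increased. So each clock value occurs at most twice.

The bad event for a fixed $\kappa$ has probability at most $2K\sum_n(2K\kappa n)^{-2}\le\kappa^{-2}$. The expected number of bad rounds is thus at most $2\sum_\kappa\kappa^{-2}\le4$.

Consider a round of the stated kind in which $a$ has $n\ge1$ samples. Then $g\le2\,\mathrm{rad}(\kappa,n)$, that is, $n\le16g^{-2}\log(2K\kappa n)$. Using $\log z\le z/2$ with $z=ng^2/16$ gives $n\le32g^{-2}\log(32K\kappa/\Delta^2)$. Each value of $n$, including $0$, occurs at most once, and $g\le1$. ∎

Integrating Lemma 7 over $g$ gives
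$$R_j^{\rm ind}(T)\le4+2K\beta(T)/\Delta, \tag{4}$$
so the algorithm is self-interested.

Say that $p_j$ *explores* if her stable arm is available and she selects another arm of $\mathcal P_j^*$. The $r$-th best such arm has gap at least $r\Delta$. By Lemma 7 and $\sum_rr^{-2}<2$, the total number $U$ of explorations satisfies
$$\mathbb EU\le3N\beta(T)/\Delta^2. \tag{5}$$
The first mistake in a round is an exploration, so at most $U$ rounds differ from the stable matching. Thus $R_j(T)\le\min(T,\mathbb EU)=O(N\log T/\Delta^2)$, where we use the bound $T$ if $T<1/\Delta$.

A mistake that is not an exploration has $\mathcal P_j(t)\ne\mathcal P_j^*$. Taking $\mathcal P=\mathcal P_j^*$ in the definition of the clock shows that $\kappa\le U$ in such a round. The best available arm is always among the player's top $N$, so her arm of rank $N+r$ has gap at least $r\Delta$. She therefore makes at most $(N+2)\beta(U+1)/\Delta^2$ such mistakes in good rounds.

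By Jensen's inequality, (5) and $N\le K\le2/\Delta$, we have $\mathbb E\beta(U+1)=O(\log(\Delta^{-1}\log T))$. For every order, the expected total number of mistakes is thus
$$O\big(N(\log T+N\log(\Delta^{-1}\log T))/\Delta^2\big).$$
Lemma 6 and Theorem 1 complete the proof. ∎

### 5.4 Proof of Theorem 3

Start from a one-shot instance, and call its players the *base players*. Add *explorers* until there are $N$ players, and add one private arm for each explorer. An explorer has mean $\frac12+\Delta$ on her private arm, mean $\frac12$ on $x$, and distinct means in $(0,\frac14)$ elsewhere.

Base players rank the private arms last, with value $0$. We perturb their values by at most $N^{-2}$ to obtain distinct means in $(0,1)$ with the same rankings. There is then $\gamma\in(0,\frac14)$, independent of $\Delta$, that bounds from below all means and all gaps except the explorers' top gaps. Take $\Delta<\gamma$.

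Fix an order. In the stable matching the explorers hold their private arms, and the base players are matched as in the run on $S$. Let $\lambda\in[0,N]$ be the base players' loss when $x$ is removed. Call an explorer *early* if no player above her holds $x$ in the stable matching, and let $E$ be the number of early explorers.

*Early explorers must sample $x$.* Fix one, and let $n_x$ count her matches with $x$. Consider a second market in which her mean on $x$ is $\frac12+2\Delta$, so that $x$ is her stable arm.

In both markets a mistake costs at least $\Delta$, and a round without mistakes produces the stable matching. By self-interest and Markov's inequality, $\mathbb P(n_x>T/2)$ in the first market and $\mathbb P(n_x\le T/2)$ in the second are both at most $T^{-1+o(1)}$. The two laws have divergence $2\Delta^2\,\mathbb En_x$. The Bretagnolle–Huber inequality says that the two probabilities sum to at least $\frac12\exp(-2\Delta^2\,\mathbb En_x)$ (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Hence
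$$\mathbb En_x\ge(1-o(1))\frac{\log T}{2\Delta^2}.$$

*Almost every such sample costs $\lambda$.* Call a round *clean* if every player's individual regret in it is below $\gamma$. The expected number of other rounds is at most $(NC_0+o(1))\log T/(\gamma\Delta)$.

In a clean round, induction along the order shows that each explorer takes $x$ or her private arm, and each base player takes her best available arm of $S$. By Lemma 1, no base player does better than in the stable matching. If an early explorer holds $x$, the base players are matched as in the run on $S\setminus\{x\}$ and lose $\lambda$.

At most one explorer holds $x$ in a round, and explorers have nonnegative stable regret. Counting only the regret of the base players gives
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{\lambda E}{2\Delta^2}-\frac{2N^2C_0}{\gamma\Delta}. \tag{6}$$

For the lottery, use Lemma 5 with $n=\lfloor N/3\rfloor$. Given the relative order of the base players, each explorer precedes the $(n+1)$-th base player with probability above $1/2$, and she is then early. So $\mathbb E[\lambda E]\ge\frac N6\mathbb E\lambda=\Omega(N(N/\log N)^{1/4})$. Average (6) over the orders and take $\Delta$ small.

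For a fixed order, use the chain of Section 3 with $n=\lfloor N/2\rfloor$, in increasing order and with all explorers first. Then $\lambda E=\Omega(N^2)$. ∎

## 6 Discussion

**Comparison with the per-player bound.** A lottery does not help the worst-off player. Apply the proof of (6) to a single base player who values only $x$. On average half of the explorers precede her, so her regret is still $\Omega(N\log T/\Delta^2)$. The lottery helps the average player, whose coefficient of $\log T/\Delta^2$ falls from order $N$ to about $N^{1/4}$.

**The role of self-interest.** Theorem 3 uses the fact that a displaced player takes the best arm left to her. A platform that can order her to sit out can cut the chain, and the theorem does not apply to it. Theorem 1 involves no learning assumption.

**Limitations and future work.** The bounds on $\Lambda(n)$ differ by a factor $(\log n)^{3/4}$. The learning bounds determine the coefficient of $\log T$ for small $\Delta$, up to that factor. The second term of Theorem 2 dominates until $\log T$ is at least of order $N$, and Theorem 4 is the better bound at moderate horizons. For ML-UCB itself we show only that the exponent lies in $[5/4,3/2]$. We also assume that players are told which arms remain, and we do not count the cost of signalling this through collisions.

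## 7 Conclusion

We studied multi-level blocking when priorities are drawn by lottery. One missing arm costs the market $\tilde\Theta(N^{1/4})$ in the worst case. As a result, the optimal worst-case coefficient of $\log T$ in the total regret of self-interested learners falls from $\Theta(N^2/\Delta^2)$ to $\tilde\Theta(N^{5/4}/\Delta^2)$.

## References

- A. Abdulkadiroğlu and T. Sönmez. Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica*, 1998.
- N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Entropic independence I. arXiv:2106.04105, 2021.
- F. Bach. Shaping level sets with submodular functions. *NeurIPS*, 2011.
- A. Bhalgat, D. Chakrabarty and S. Khanna. Social welfare in one-sided matching markets without money. arXiv:1104.2964, 2011.
- P. Brändén. Polynomials with the half-plane property and matroid theory. *Advances in Mathematics*, 2007.
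- P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 2020.
- K. Censor-Hillel, E. Haramaty and Z. Karnin. Optimal dynamic distributed MIS. *PODC*, 2016.
- Y.-B. Choe, J. Oxley, A. Sokal and D. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Advances in Applied Mathematics*, 2004.
- R. Combes and A. Proutiere. Unimodal bandits: regret lower bounds and optimal algorithms. *ICML*, 2014.
- F. Connor et al. Random serial dictatorship is $\sqrt2$-envy-free. arXiv:2607.03463, 2026.
- S. Das and E. Kamenica. Two-sided bandits and the dating market. *IJCAI*, 2005.
- A. Filos-Ratsikas, S. K. S. Frederiksen and J. Zhang. Social welfare in one-sided matchings: random priority and beyond. arXiv:1403.1508, 2014.
- D. Gale and L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
- J. M. Hammersley. Harnesses. *Fifth Berkeley Symposium*, 1967.
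- R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
- F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.
- F. Kong, Z. Wang and S. Li. Improved analysis for bandit learning in matching markets. *NeurIPS*, 2024.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- L. T. Liu, H. Mania and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- L. Lovász. Submodular functions and convexity. *Mathematical Programming: The State of the Art*, 1983.
- A. Sankararaman, S. Basu and K. A. Sankararaman. Dominate or delete: decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.
- N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SIAM Journal on Computing*, 2023.
- S. Vijaykumar. Stability and efficiency of random serial dictatorship. arXiv:2110.07024, 2021.
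- Z. Wang and S. Li. Optimal analysis for bandit learning in matching markets with serial dictatorship. arXiv:2512.06758, 2025.
- L. Xu, G. Ma, P. Weng and Z. Xia. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963, 2026.

## Appendix A: Analysis of ML-UCB (Proof of Theorem 4)

If $T<1/\Delta$, then $\bar R(T)\le NT$ suffices. Assume $T\ge1/\Delta$, so that $K\le2T$ and $\beta(T)=O(\log T)$.

Under ML-UCB, a player's confidence intervals all hold except with probability $2KT^{-3}$. When they hold, she selects an arm with gap $g$ only if it has at most $32\log T/g^2$ samples. So (4) and (5) hold for both subroutines.

Fix a round $t$, and let $U_t$ be the number of explorations in it. Put $D_j=\mathcal P_j^*\setminus\mathcal P_j(t)$. Then $D_1=\emptyset$ and
$$D_{j+1}=(D_j\cup\{\bar A_j(t)\})\cap\mathcal P_{j+1}^* .$$
If $m^*(j)\in D_j$, this arm leaves the set, so the set does not grow. Otherwise it grows only if $p_j$ explores. Hence $|D_j|\le U_t$. This is the observation of Wang and Li (2025) that chains do not branch.

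Fix $\theta\in[0,1]$, and condition on the reward sequences. A player outside $\{p_1,\dots,p_{j-1}\}$ is *at risk* at position $j$ if she has arms of mean above $\theta$ in $\mathcal P_j^*$ and all of them lie in $D_j$. This is determined by $p_1,\dots,p_{j-1}$. A *hit* occurs at $j$ if $p_j$ is at risk. The stable regret of $p_j$ in this round is at most her individual regret in it plus $\int_0^1\mathbb 1\{\text{hit at }j\}\,d\theta$.

For powers of two $a$ and $k$, consider the positions with $a\le|D_j|<2a$ and $k\le N-j+1<2k$. Put $w=\lceil\sqrt{ak}\rceil$. At each such position, before $p_j$ is revealed, mark batches of $w$ unmarked at-risk players until fewer than $w$ remain.

- There are at most $2k/w$ batches. A marked player who is hit has her stable arm in the set $D_j$ at which she was marked. So each batch accounts for fewer than $2a$ hits, and all batches together for at most $4\sqrt{ak}$.
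- There are at most $k$ such positions. At each, an unmarked player is hit with conditional probability at most $(w-1)/k\le\sqrt{a/k}$.

No such position exists unless $U_t\ge a$. The expected number of hits at these positions is therefore at most $5\sqrt{ak}\,\mathbb P(U_t\ge a)$. Summing over $a$ and over $k\le N$ gives at most $40\sqrt N\,\mathbb EU_t$.

Integrate over $\theta$ and sum over $t$. By (4), (5) and $K\le2/\Delta$,
$$\bar R(T)\le N\Big(4+\frac{2K\beta(T)}\Delta\Big)+40\sqrt N\cdot\frac{3N\beta(T)}{\Delta^2}=O\Big(\frac{N^{3/2}\log T}{\Delta^2}\Big).\qquad\blacksquare$$
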